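# The Number of Paths in Weighted Monte Carlo Calibration of One-Factor Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Monte Carlo calibrates a simulation to option quotes by reweighting its paths. We determine how many paths this takes, and what model results, when the weights must also make hedging strategies break even. We consider one asset with a smooth, time-homogeneous local volatility bounded away from zero and infinity, simulated over $m$ steps. The weights are nonnegative, paths with a large one-step return are screened out, and the family of hedges is rich but of subexponential size. With $e^{\rho m+o(m)}$ paths and $\rho>0$, the set of attainable models converges. Its limit consists of the time changes of the simulated diffusion whose accumulated specific relative entropy is at most $\rho$ on almost every path. This gives a sharp exponential threshold for matching any finite set of put quotes. For superlinear convex objectives of regular growth, the limiting calibration problem depends on the objective through a single index. Entropy minimizes the mean of the accumulated specific entropy, and all powers $w^p$ with $p>1$ minimize its essential supremum. When Black-Scholes paths are calibrated to one put with a different implied volatility, power objectives recover the Black-Scholes model with that volatility at every exponent above the threshold. Entropy does not.

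*Subject classifications:* simulation: efficiency, statistical analysis; finance: asset pricing.

## 1. Introduction

A simulation model rarely agrees with everything known about the system it represents. One remedy is to keep the simulated paths and change their probabilities. Weighted Monte Carlo (WMC), as proposed by Avellaneda et al. (2001), does this for option pricing. It selects the weights closest to uniform, as measured by a convex objective, that reproduce a set of market quotes.

Glasserman and Yu (2005) identify the limit of a WMC estimator as the number of paths $n$ increases, with the distribution of the paths and the constraints held fixed. They observe that the method resembles importance sampling without a known likelihood ratio, and they leave open whether there is a reason to prefer one objective to another. Their theory does not say how large $n$ must be.

That question matters because a pricing model has to do more than match quotes. It must give zero expected profit to trading in the underlying asset, and martingale constraints are added to WMC for this purpose (see Elices and Giménez 2011). In a one-factor model these constraints prevent the weights from moving prices through the drift, so the weights have to change the volatility. Diffusions with different volatilities have mutually singular laws. The number of paths must therefore grow with the number of time steps $m$, and the relevant limit is one in which both increase.

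We find this joint limit for the local volatility models and constraints described in §2. There are two main results.

The first describes everything that reweighting can achieve. A path that runs at $a(t)$ times the simulated variance rate has cost
$$C=\frac12\int_0^1\big(a(t)-1-\log a(t)\big)\,dt .$$
In the limit, the attainable models are the time changes of the simulated diffusion in which almost every path costs at most $(\log n)/m$. Calibration becomes feasible when $(\log n)/m$ passes the smallest *worst-case* cost of a model that matches the quotes. The relative entropy of the weights measures an *average* cost, and its exponential can underestimate the required sample size by an exponential factor.

The second result identifies the models that an objective selects. An objective that grows like $w(\log w)^\alpha$ minimizes the $L^\alpha$ norm of $C$ within the budget, and one that grows like $w^p$, $p>1$, minimizes the $L^\infty$ norm. This gives a basis for comparing objectives. For power objectives the limiting problem stops changing once the threshold is passed. For entropy it can continue to change with the number of paths, and in the simplest example entropy creates a volatility smile where the market has none.

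The function in the cost is the specific relative entropy of Gantert (1991). Minimizing an expected cost of this kind goes back to Avellaneda et al. (1997). Cattiaux and Gozlan (2007) relate that criterion to a conditional limit principle, and Benamou et al. (2024) approach it through discrete-time entropic transport. These papers do not determine what a fixed sample of paths can be reweighted to do. We know of no earlier result that gives the threshold or the joint limit.

Section 2 formulates the problem. Section 3 treats the number of paths and §4 the choice of objective. Section 5 discusses the scope of the results. Appendix A contains the convergence proofs, and Appendix B establishes the properties of the limiting models on which they rely.

## 2. Weighted Monte Carlo Calibration

### 2.1. Formulation

We normalize the horizon and the initial price to one and the interest rate to zero. Throughout, $\sigma:\mathbb R\to(0,\infty)$ is bounded away from zero and infinity and has two bounded continuous derivatives. The simulated price is $S_j=e^{X_j}$, where $X_0=0$ and
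$$X_j=X_{j-1}+\frac{\sigma(X_{j-1})}{\sqrt m}Z_j-\frac{\sigma(X_{j-1})^2}{2m},\qquad j=1,\dots,m, \tag{1}$$
with independent standard normal $Z_j$. For constant $\sigma$ this is exact simulation of the Black-Scholes model. Define the standardized returns, their sums, and their realized variance by
$$r_j=\frac{S_j/S_{j-1}-1}{\sigma(X_{j-1})},\qquad M_j=\sum_{k\le j}r_k,\qquad V_j=\sum_{k\le j}r_k^2 .$$

A *hedge* $\theta$ specifies a position $\theta_j$ as a function of $X_0,\dots,X_j$. Its gain is $G^\theta=\sum_j\theta_{j-1}r_j$.

The calibration instruments are $d$ puts with distinct strike-maturity pairs $(K_k,T_k)$, where $K_k>0$ and $T_k\in(0,1]$ is rational. Let $F$ be the vector of payoffs $(K_k-S_{\lfloor mT_k\rfloor})^+$, and let $c\in\mathbb R^d$ be the vector of quotes. Call quotes can be converted by parity.

Given $n=n_m$ independent paths, indexed by $i$, the WMC problem is
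$$\min_{\omega}\ \frac1n\sum_{i=1}^n h(\omega_i) \tag{2}$$
subject to
$$\omega_i\ge0,\qquad \frac1n\sum_i\omega_i=1,\qquad \omega_i=0\ \text{ if }\max_j|r_j|>\eta_m\text{ on path }i, \tag{3}$$
$$\Big|\frac1n\sum_i\omega_iG_i^\theta\Big|\le\varepsilon_m\quad\text{for all }\theta\in\Theta_m, \tag{4}$$
$$\frac1n\sum_i\omega_iF_i=c. \tag{5}$$
Weights are *admissible* if they satisfy (3)–(4), and *calibrated* if they also satisfy (5). The last requirement in (3) is a *screen* that keeps the weights from introducing one-step jumps.

**Condition (A).** We have $\eta_m\to0$, $m\eta_m^2/\log m\to\infty$, $\varepsilon_m\to0$, and $\log|\Theta_m|=o(m)$. For some constant $A\ge1$, $\varepsilon_m\ge m^{-A}$ for large $m$, and every hedge in $\Theta_m$ satisfies $|\theta_j|\le A(1+S_j)$.

We also need enough hedges to enforce the martingale property in the limit. A countable list of stop-loss trades suffices. Let $\kappa(v)$ be the first $j$ with $V_j\ge v$, or $m$ if there is none. Fix rationals $0\le u<v$ and $\gamma>0$, and put
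$$y_j=M_j-M_{\kappa(u)},\qquad s_j=V_j-V_{\kappa(u)} .$$
Let $\zeta$ be the first $j\ge\kappa(u)$ at which $j=\kappa(v)$ or $|y_j|\ge\gamma$. A *basic hedge* has the form
$$\theta_j=\psi\,\partial_yH(y_j,s_j)\,\mathbf 1\{\kappa(u)\le j<\zeta\}, \tag{6}$$
scaled by a positive constant independent of $m$ so that $|\theta_j|\le1$. Here $H$ is one of
$$y,\qquad y^2-s,\qquad y^4-6y^2s+3s^2 .$$
The factor $\psi$ is the sine or cosine of a finite rational linear combination of the variables $M_{\kappa(u')}$ and $V_{\lfloor mt\rfloor}\wedge u$, for rational $u'\le u$ and $t\le1$. These variables are known at time $\kappa(u)$.

**Condition (B).** Each basic hedge belongs to $\Theta_m$ for all sufficiently large $m$.

For example, $\Theta_m$ could consist of the first $m$ basic hedges. Adding subexponentially many others that obey the bound in Condition (A) changes none of our results.

### 2.2. Limiting Models

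Let $B$ be a Brownian motion in a filtration $(\mathcal F_v)$ satisfying the usual conditions, and let
$$d\hat S(v)=\sigma(\log\hat S(v))\,\hat S(v)\,dB(v),\qquad\hat S(0)=1 .$$
A *clock* is a nondecreasing family of finite stopping times $V(t)$, indexed by the rationals in $[0,1]$, with $V(0)=0$. It defines the price process $S(t)=\hat S(V(t))$. The clock $V(t)=t$ gives the diffusion being simulated, and an absolutely continuous clock multiplies its variance rate by $V'(t)$. A clock may also jump, which represents a burst of variance in a negligible amount of calendar time.

A *model* is the law of $(b,V)$, where $b(v)=B(v\wedge V(1))$. It is a distribution on the Polish space $\mathcal E$ of pairs consisting of a continuous function and a nondecreasing function, both starting at zero. We use locally uniform convergence for $b$ and pointwise convergence for $V$. Lemma 1 shows that each $S(t)$ is a continuous function on $\mathcal E$.

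A simulated path defines a point of $\mathcal E$ as well. Set $V(t)=V_{\lfloor mt\rfloor}$, and let $b$ interpolate the points $(V_j,M_j)$ linearly and stay constant after $V_m$. A weight vector then defines a *weighted law* on $\mathcal E$, with mass $\omega_i/n$ at path $i$. Distances between laws are measured in the Prokhorov metric.

Let $I(a)=(a-1-\log a)/2$, with $I(0)=\infty$. For a rational partition $\pi$ of $[0,1]$, define
$$C_\pi=\sum_k\Delta t_k\,I\!\left(\frac{\Delta V_k}{\Delta t_k}\right),\qquad C=\sup_\pi C_\pi, \tag{7}$$
where $\Delta V_k$ is the increment of $V$ over the $k$th interval. By convexity, refining a partition can only increase $C_\pi$. The *cost* $C$ is lower semicontinuous on $\mathcal E$. For an absolutely continuous clock, Jensen's inequality and Fatou's lemma give $C=\int_0^1I(V'(t))\,dt$.

Let $\mathcal M(\rho)$ be the set of models under which $C\le\rho$ almost surely. It is convex and compact (Appendix B). It can be read as an uncertain volatility model in the spirit of Avellaneda et al. (1995), with a budget along each path in place of a volatility band.

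## 3. The Number of Paths

### 3.1. A Single Hedge

The need for exponentially many paths is not caused by the screen or by the size of $\Theta_m$. One delta hedge already produces it.

**Proposition 1.** *Suppose that $\sigma$ is constant and that a put of maturity one is quoted at a price different from its Black-Scholes value. There are a constant $\rho_0>0$ and a bounded hedge, depending only on time and the current price, with the following property. If $\varepsilon_m\to0$ and $m$ is large, then with probability at least $1-ne^{-\rho_0m}$ no nonnegative weights of mean one both match the quote and satisfy (4) for this hedge.*

**Proof.** Let the two prices differ by $4\delta>0$. Choose a smooth function $g$ of the log price, with bounded derivatives, that is uniformly within $\delta$ of the payoff. Let $f(t,x)$ be its Black-Scholes value, and take $\theta_j=\sigma f_x(j/m,X_j)$.

Suppose that all increments of $X$ are at most $\gamma\le1$ in absolute value. Taylor's formula and $f_t+\sigma^2(f_{xx}-f_x)/2=0$ give
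$$g(X_m)-f(0,0)-G^\theta=\frac1m\sum_j\Gamma_{j-1}(Z_j^2-1)+O\big(\gamma+m^{-1/2}\big)\frac1m\sum_j(1+Z_j^2),$$
where the $\Gamma_j$ are adapted and uniformly bounded. Fix $\gamma$ small. Gaussian tail bounds and Bernstein's inequality for martingales show that the left side is at most $\delta$ in absolute value, except with probability $e^{-\rho_0m}$. If no path is exceptional, the weighted put price is within $3\delta+\varepsilon_m$ of the Black-Scholes value. □

### 3.2. General Case

Let $\mathcal W_m$ be the random set of weighted laws of admissible weights.

**Theorem 1.** *Suppose that Conditions (A) and (B) hold and $(\log n)/m\to\rho\in[0,\infty)$. Then*
$$\sup_{W\in\mathcal W_m}\operatorname{dist}(W,\mathcal M(\rho))\to0$$
*in probability, an empty supremum being zero. If $\rho>0$, then also*
$$\sup_{Q\in\mathcal M(\rho)}\operatorname{dist}(Q,\mathcal W_m)\to0$$
*in probability, so that $\mathcal W_m$ converges to $\mathcal M(\rho)$ in the Hausdorff metric.*

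The set $\mathcal M(0)$ contains only the simulated diffusion. Moreover, when $\log n=o(m)$ we can choose $\eta_m\to0$ so slowly that, with probability tending to one, all paths pass the screen. Thus, even without a screen, subexponentially many paths cannot change the model in the limit.

Define
$$\rho^*(c)=\inf\big\{\|C\|_{L^\infty(Q)}:\ Q\text{ is a model with put prices }c\big\}, \tag{8}$$
with $\inf\emptyset=\infty$. By compactness, the infimum is attained when it is finite. It is therefore positive unless $c$ is the price vector of the simulated diffusion.

**Corollary 1.** *Under Conditions (A) and (B), for every $c$, the probability that calibrated weights exist tends to zero if $\limsup(\log n)/m<\rho^*(c)$ and to one if $\liminf(\log n)/m>\rho^*(c)$.*

The supremum norm appears in (8) for the following reason. Paths of cost $z$ occur with frequency about $e^{-mz}$, so those with $z>\rho$ are missing from the sample. Condition (B) forces the weighted paths to behave like a martingale, so they cannot avoid the scenarios in which matching the quotes is expensive.

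The principle that exponentially many independent points fill out a level set of a rate function is familiar from Dyer et al. (1992). Hayakawa et al. (2023) give general bounds for membership in a random convex hull in terms of halfspace depth. The use of trading strategies to recover Brownian motion on the clock of realized variance follows an idea of Vovk (2012).

### 3.3. Numerical Example

Suppose that $\sigma$ is constant and the $k$th put has implied volatility $\sigma_k$. Theorem 3 below gives
$$\rho^*(c)\ge\max_k\,T_k\,I(\sigma_k^2/\sigma^2). \tag{9}$$

Glasserman and Yu (2005, §4.1) calibrate a five-year Black-Scholes simulation with volatility 20% to four quotes. They impose no hedging constraints, and a few hundred paths suffice. Their first quote has an implied volatility of about 24%, and $I(1.44)\approx0.0377$. The corresponding values of $e^{0.0377m}$ are as follows.

| Steps | $m$ | $e^{0.0377m}$ |
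|---|---|---|
| Monthly | 60 | $10$ |
| Weekly | 260 | $2\times10^4$ |
| Daily | 1,260 | $4\times10^{20}$ |

These figures evaluate only the leading exponential term of the lower bound. They are not finite-sample guarantees.

## 4. Convergence of the Calibrated Model

We now ask which attainable models the objective selects. Let $h$ be continuous and convex on $[0,\infty)$, with $h(w)/w\to\infty$. Subtracting an affine function does not change the optimal weights, so we take $h(0)=h(1)=0$. Then
$$\varphi(x)=e^{-x}h(e^x)$$
is nondecreasing, vanishes at zero, and tends to infinity.

We say that $h$ has *index* $\alpha\in(0,\infty)$ if $\varphi(sx)/\varphi(x)\to s^\alpha$ as $x\to\infty$, for every $s>0$. It has *index* $\infty$ if this ratio tends to infinity for every $s>1$. The entropy objective $w\log w$ has index one. Each power $w^p$ with $p>1$ has index $\infty$, including the quadratic objective restricted to nonnegative weights.

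Write $\mathcal M(\rho,c)$ for the models in $\mathcal M(\rho)$ with put prices $c$. Let $\hat Q_m$ be the weighted law of a solution to (2)–(5), when there is one.

**Theorem 2.** *Suppose that Conditions (A) and (B) hold and $\rho^*(c)<\infty$.*

*(i) Let $h$ have index $\alpha<\infty$, and let $(\log n)/m\to\rho\in(\rho^*(c),\infty)$. Then the distance from $\hat Q_m$ to the set of solutions of*
$$\min\big\{\mathsf E_Q[C^\alpha]:\ Q\in\mathcal M(\rho,c)\big\} \tag{10}$$
*tends to zero in probability. The optimal value of (2), divided by $\varphi(m)$, converges in probability to the value of (10).*

*(ii) Let $h$ have index $\infty$, and let $\liminf(\log n)/m>\rho^*(c)$. Then the distance from $\hat Q_m$ to $\mathcal M(\rho^*(c),c)$ tends to zero in probability.*

When the limiting problem has a unique solution, the WMC price of any bounded continuous function of the prices at finitely many rational dates converges to its price under that solution. We do not claim uniqueness in general.

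With $m$ fixed, the limit found by Glasserman and Yu (2005) depends on the whole function $h$. In Theorem 2 the limiting problem depends only on the index. For entropy, (10) is a calibration problem of the type introduced by Avellaneda et al. (1997), with the additional pathwise constraint $C\le\rho$ imposed by the sample size.

### 4.1. Black-Scholes Example

For one quote, the threshold and the limit under power objectives are explicit. Let $Q_a$ be the model with clock $V(t)=at$. When $\sigma$ is constant, this is the Black-Scholes model with volatility $\sigma\sqrt a$.

**Theorem 3.** *Let $\sigma$ be constant. Then (9) holds. Suppose further that there is one put, with maturity one and implied volatility $\sigma\sqrt a$, where $a>0$ and $a\ne1$.*

*(i) For every strike, $\rho^*(c)=I(a)$ and $\mathcal M(\rho^*(c),c)=\{Q_a\}$.*

*(ii) For every $\rho>I(a)$ and $\alpha\in(0,\infty)$, the value of (10) is strictly less than $I(a)^\alpha$, so $Q_a$ is not a solution. If $\alpha\ge1$, no solution has a flat implied volatility curve at maturity one.*

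Suppose, then, that the market follows the Black-Scholes model and the simulation merely has the wrong volatility. Under the conditions of Theorem 2, one quote allows every power objective to recover the entire market model. Entropy matches that quote and misprices other strikes.

Part (ii) also qualifies the analogy with importance sampling. Chatterjee and Diaconis (2018) show that the logarithm of the sample size needed for importance sampling is close to the relative entropy, provided the log likelihood ratio is concentrated. Here the entropy-optimal weights have relative entropy $m(\bar\rho+o_p(1))$ with $\bar\rho<I(a)$. With only $e^{m\bar\rho}$ paths, the probability that any calibrated weights exist tends to zero.

## 5. Concluding Remarks

For the one-factor models and constraints considered here, the number of paths is part of the specification of a WMC model. It sets a budget of $(\log n)/m$ for changing the variance along each path. The budget determines which quotes can be matched, and the growth of the objective determines how the budget is used.

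The comparison in §4 favors power objectives when paths are scarce, because their limiting problem is the same at all exponents above the threshold. It does not imply that they give better prices in every market.

The sharp constant depends on our constraints. With exponentially many paths the screen is a real restriction, since some paths contain one-step moves of order one. Without the screen, or with fewer hedges, the threshold can only decrease. Proposition 1 shows that it stays exponential in the Black-Scholes example as long as one delta hedge is retained, but we have not determined its value in those cases. Theorem 2 does not cover signed weights or the empirical likelihood objective. Finally, our lower bounds do not apply to stochastic volatility simulations, in which weights can change volatility through the drift of an untraded factor.

## Appendix A. Convergence Proofs

We place the samples for all $m$ on one probability space. The first lemma connects simulated prices with functions on $\mathcal E$.

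**Lemma 1.** *Each $S(t)$ is a continuous function of $(b,V)$. On paths that pass the screen and have $V_m$ bounded by a constant, its logarithm differs from $X_{\lfloor mt\rfloor}$ by $O(\eta_m)$, uniformly.*

**Proof.** Put $\Phi(x)=\int_0^x dx'/\sigma(x')$ and $\beta=-\frac12(\sigma+\sigma')\circ\Phi^{-1}$. The function $\beta$ is bounded and Lipschitz. Hence
$$Y(v)=b(v)+\int_0^v\beta(Y(u))\,du$$
defines a homeomorphism $b\mapsto Y$ of the continuous paths starting at zero. When $b=B$, Itô's formula gives $\log\hat S=\Phi^{-1}(Y)$. Thus $\log S(t)=\Phi^{-1}(Y(V(t)))$, which is continuous on $\mathcal E$.

On a path that passes the screen, Taylor's formula gives
$$\Phi(X_j)-\Phi(X_{j-1})=r_j+\beta(\Phi(X_{j-1}))\,r_j^2+O(|r_j|^3).$$
The sequence $Y(V_j)$ satisfies the same relation, because $Y$ varies by $O(|r_j|)$ on $[V_{j-1},V_j]$. Since $\sum|r_j|^3\le\eta_mV_m$, Gronwall's inequality completes the proof. □

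**Lemma 2.** *Almost surely, for every rational partition $\pi$ and all rationals $z,\delta>0$, the following holds for all large $m$: at most $ne^{-m(z-\delta)}$ paths pass the screen and have $C_\pi\ge z$.*

**Proof.** Let $U_k$ be the sum of $Z_j^2/m$ over the steps in the $k$th interval of $\pi$. By Cramér's theorem for chi-square variables (Dembo and Zeitouni 1998, §2.2), the vector $U$ satisfies a large deviation principle at speed $m$ with rate function
$$J(U)=\sum_k\Delta t_k\,I(U_k/\Delta t_k).$$
On a path that passes the screen, $r_j=(1+O(\eta_m))(Z_j/\sqrt m+O(1/m))$. The triangle inequality gives
$$\sqrt{\Delta V_k}=(1+O(\eta_m))\big(\sqrt{U_k}+O(m^{-1/2})\big).$$

The level sets of $J$ are compact subsets of the open positive orthant, on which $J$ is continuous. For large $m$, therefore, $C_\pi\ge z$ implies $J(U)\ge z-\delta/4$. This event has probability at most $e^{-m(z-\delta/2)}$ for large $m$. By Markov's inequality, the stated count is exceeded with probability at most $e^{-m\delta/2}$. Apply the Borel-Cantelli lemma. □

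For a weight vector, put $\ell_i=m^{-1}\log\max(\omega_i,1)$. We regard $\ell$ as an additional random variable under the weighted law.

**Lemma 3.** *Fix an outcome in the event of Lemma 2. Take admissible weights along any subsequence, and suppose that the weighted laws of $\ell$ are tight. Then the weighted laws of $(b,V,\ell)$ are tight. Under each limit law, $(b,V)$ is distributed according to a model and $C\le\ell$ almost surely. The weighted put prices converge to those of the limit.*

**Proof.** Write $\mathsf P_m$ and $\mathsf E_m$ for weighted probability and expectation. Lemma 2 gives, for large $m$,
$$\mathsf P_m(C_\pi>z,\ \ell<z-2\delta)\le e^{-m\delta}. \tag{11}$$
For the trivial partition $C_\pi=I(V(1))$, so $V(1)$ is tight. Hence $V$ is tight.

Now fix a basic hedge. Each polynomial in (6) satisfies $H_s+H_{yy}/2=0$ and $H(0,0)=0$. Up to time $\zeta$ we have $|y_j|\le\gamma+\eta_m$ and $s_j\le v-u+\eta_m^2$. Taylor's formula therefore gives
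$$H(y_\zeta,s_\zeta)=\sum_{\kappa(u)\le j<\zeta}\partial_yH(y_j,s_j)\,r_{j+1}+O(\eta_m),$$
uniformly over paths that pass the screen. By (4) and Condition (B),
$$\mathsf E_m[\psi H(y_\zeta,s_\zeta)]\to0. \tag{12}$$
Taking $\psi=1$ and using the second and third polynomials, we obtain
$$\mathsf E_m[y_\zeta^2]\le v-u+o(1),\qquad \mathsf E_m[y_\zeta^4]\le6(v-u)^2+o(1). \tag{13}$$

Thus $|y_j|$ reaches $\gamma$ between $\kappa(u)$ and $\kappa(v)$ with probability at most $6(v-u)^2/\gamma^4+o(1)$. Summed over a grid of spacing $\delta$ on a bounded interval, these probabilities total $O(\delta/\gamma^4)+o(1)$. Since $|b(v)-M_{\kappa(v)}|\le\eta_m$ for every $v$, the modulus of continuity criterion (Billingsley 1968, Theorem 8.2) shows that $b$ is tight.

Pass to a convergent subsequence. By a diagonal argument, (12) and (13) remain true when $\gamma$ increases to infinity sufficiently slowly. Then $\mathsf P_m(\zeta=\kappa(v))\to1$, and (13) supplies uniform integrability. For $H=y$ and $H=y^2-s$, the limit law satisfies
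$$\mathsf E\Big[\psi\,H\big(b(v)-b(u),\ v\wedge V(1)-u\wedge V(1)\big)\Big]=0. \tag{14}$$
Here $\psi$ ranges over the sines and cosines of rational combinations of $b(u')$, $u'\le u$, and $V(t)\wedge u$.

Let $\mathcal G_u$ be generated by these variables. The functions $\psi$ determine finite signed measures on $\mathcal G_u$. Hence $b(v)$ and $b(v)^2-v\wedge V(1)$ are martingales at rational times. By continuity they are martingales in the right-continuous augmented filtration, in which each $V(t)$ is a stopping time. Continue $b$ after $V(1)$ with an independent Brownian motion. By Lévy's characterization the result is a Brownian motion, so the limit is a model.

The event in (11) is open and so has probability zero in the limit. Taking the union over rational $\pi,z,\delta$ gives $C\le\ell$. Convergence of the put prices follows from Lemma 1 and the boundedness of the payoffs. □

For the converse direction, call a model *simple* if
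$$V(t)=\int_0^ta(s)\,ds,\qquad b(V(t))=\int_0^t\sqrt{a(s)}\,dW(s).$$
Here $W$ is a Brownian motion in some filtration, and $a$ is an adapted right-continuous step process on a fixed rational grid, bounded above and below by positive constants.

**Lemma 4.** *Let $Q$ be a simple model with $C\le z<\liminf(\log n)/m$, and let $\delta>0$. Using auxiliary randomization, one can construct weights $\omega_i$ and numbers $\hat C_i\in[0,z+\delta]$ such that, with probability tending to one, the weights are admissible and*
$$\omega_i\le e^{m(\hat C_i+\delta)}\quad\text{for all }i. \tag{15}$$
*The weighted law, the weighted put prices, and the weighted distribution of $\hat C$ converge in probability to $Q$, its put prices, and its distribution of $C$.*

**Proof.** We may assume that $z+2\delta<\liminf(\log n)/m$. Set $a_j=a((j-1)/m)$ and $\xi_j=\sqrt m\,[W(j/m)-W((j-1)/m)]$. Let $Q_m$ be the joint law of the $a_j$ and the path
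$$X_j=X_{j-1}+\sigma(X_{j-1})\sqrt{a_j/m}\;\xi_j-\sigma(X_{j-1})^2a_j/(2m).$$

Under $Q_m$ the returns are martingale differences with conditional variance $O(1/m)$, and the $S_j$ have bounded second moments. By Condition (A), the gains $G^\theta$ have mean zero and uniformly bounded second moments. The differences $r_j-\sqrt{a_j/m}\,\xi_j$ are martingale differences with second moments $O(m^{-2})$. Hence $M_{\lfloor mt\rfloor}$ and $V_{\lfloor mt\rfloor}$ converge uniformly in probability to $\int_0^t\sqrt a\,dW$ and $\int_0^ta\,ds$, and the law of $(b,V)$ converges to $Q$. Also,
$$\hat C:=\frac1m\sum_jI(a_j)=C+O(1/m)$$
uniformly, where $C$ is the cost in the simple model.

Define $P_m$ by keeping the $Q_m$-conditional law of each $a_j$ given the earlier $a$'s and $X$'s, but drawing $X_j$ from (1). The path then has the simulated distribution. We can therefore attach marks $(a_j)$ to the simulated paths so that the marked paths are independent with law $P_m$. The likelihood ratio $\Lambda=dQ_m/dP_m$ is a product of ratios of normal densities, and
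$$\log\Lambda=m\hat C+\frac12\sum_j(a_j-1)(\xi_j^2-1)+\sum_j\frac{\sigma(X_{j-1})\sqrt{a_j}\,(1-a_j)}{2\sqrt m}\,\xi_j+O(1).$$

Let $D$ be the event that the path passes the screen and $\log\Lambda\le m(\hat C+\delta/2)$. Under $Q_m$ the two sums are martingales whose increments have bounded moments of every order. Burkholder's inequality, Gaussian tail bounds, and Condition (A) show that $Q_m(D^c)$ decreases faster than every power of $m$.

Put $\tilde\omega_i=\Lambda_i\mathbf 1_{D_i}$. For any function $f$ of a marked path, $n^{-1}\sum_i\tilde\omega_if_i$ has mean $\mathsf E_{Q_m}[f;D]$ and variance at most
$$n^{-1}e^{m(z+2\delta)}\,\mathsf E_{Q_m}[f^2].$$
For $f=G^\theta$ the variance is exponentially small, and the mean is $o(\varepsilon_m)$ by the Cauchy-Schwarz inequality. Both bounds are uniform in $\theta$. By Chebyshev's inequality and a union bound over $\Theta_m$, all weighted gains are at most $\varepsilon_m/2$ in absolute value with probability tending to one.

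Taking $f=1$ shows that the average of the $\tilde\omega_i$ tends to one. Dividing by this average gives admissible weights satisfying (15). The convergence statements follow by applying the same mean and variance bounds to the put payoffs and to bounded continuous functions of $(b,V,\hat C)$. □

**Proof of Theorem 1.** Every weight is at most $n$, so $\ell\le(\log n)/m$. By Lemma 3, almost surely every sequence of admissible weighted laws is relatively compact and has its limit points in $\mathcal M(\rho)$. This proves the first assertion.

For the second, fix $\gamma>0$. By compactness and Lemma 5 in Appendix B, finitely many simple models, with costs bounded by constants smaller than $\rho$, form a $\gamma$-net of $\mathcal M(\rho)$. Apply Lemma 4 to each. □

**Proof of Corollary 1.** Suppose that $\limsup(\log n)/m<\rho^*(c)$. If calibrated weights existed for infinitely many $m$, Lemma 3 would give a model with prices $c$ and $\|C\|_\infty<\rho^*(c)$. Almost surely, therefore, they exist for only finitely many $m$.

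Now let $\rho^*(c)<z<\liminf(\log n)/m$. By Lemmas 5 and 6 in Appendix B, there are finitely many simple models, with costs bounded by constants smaller than $z$, whose price vectors contain $c$ in the interior of their convex hull. Apply Lemma 4 to each with $\delta$ small, and take convex combinations of the weights. We obtain $\gamma>0$ such that, with probability tending to one,
$$\text{every }c'\text{ with }|c'-c|\le\gamma\text{ is matched by admissible weights with }\max_i\omega_i\le e^{mz}. \tag{16}$$
This includes $c'=c$. □

**Proof of Theorem 2.** Write $\mathcal H(\omega)=n^{-1}\sum_ih(\omega_i)$. Since $h$ is bounded below on $[0,1]$ and $\varphi(0)=0$,
$$\mathsf E_m[\varphi(m\ell)]-O(1)\le\mathcal H(\omega)\le\mathsf E_m[\varphi(m\ell)]. \tag{17}$$

(i) By monotonicity, $\varphi(ms)/\varphi(m)\to s^\alpha$ uniformly on bounded subsets of $[0,\infty)$. Let $J^*$ be the value of (10), which is attained by compactness and lower semicontinuity. By Lemma 3 and (17), almost surely, whenever calibrated weighted laws converge along a subsequence to $Q$, we have $Q\in\mathcal M(\rho,c)$ and
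$$\liminf\mathcal H(\omega)/\varphi(m)\ge\mathsf E_Q[C^\alpha]. \tag{18}$$

For the upper bound, take $\gamma$ from (16) and fix $\epsilon\in(0,1)$. Apply Lemma 5 to a solution of (10). This gives a simple model $Q^0$, with cost bounded by a constant smaller than $\rho$, and a number $\delta>0$ such that the prices under $Q^0$ are within $\epsilon\gamma/2$ of $c$ and
$$\mathsf E_{Q^0}[(C+\delta)^\alpha]\le J^*+\epsilon .$$
Let $\omega^0$ be the weights from Lemma 4, and let $c^0$ be their prices. With probability tending to one, $|c^0-c|\le\epsilon\gamma$. By (16), there are then admissible weights $\omega^1$ with prices $c-(1-\epsilon)(c^0-c)/\epsilon$.

The weights $\omega=(1-\epsilon)\omega^0+\epsilon\omega^1$ are calibrated. Convexity of $h$, (15), and (17) give
$$\mathcal H(\omega)/\varphi(m)\le J^*+\epsilon+\epsilon\rho^\alpha+o_p(1).$$
Since $\epsilon$ is arbitrary, this and (18) prove convergence of the optimal value. Every subsequence has a further subsequence along which that convergence is almost sure. Along it, (18) shows that all limit points of $\hat Q_m$ solve (10).

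(ii) Take $\rho^*(c)<z<z'$ with $z<\liminf(\log n)/m$. By (16) and (17), the optimal value is at most $\varphi(mz)$ with probability tending to one. On that event the optimal weights satisfy
$$\mathsf P_m(\ell>z')\le\frac{\varphi(mz)+O(1)}{\varphi(mz')}\to0 .$$
Every subsequence thus has a further subsequence along which, almost surely, $\mathsf P_m(\ell>z')\to0$ for all rational $z'>\rho^*(c)$. Lemma 3 places all limit points in $\mathcal M(\rho^*(c),c)$. □

## Appendix B. Properties of the Limiting Models

The proof of Lemma 3 shows that a law satisfying (14) is a model, and the converse follows from optional sampling. These identities are linear in the law. Under every model, $\mathsf E|b(v)-b(u)|^4\le3(v-u)^2$, which gives tightness of $b$ and preserves (14) under weak limits. Since $C$ is lower semicontinuous and $I(V(1))\le C$, the set $\mathcal M(\rho)$ is convex and compact.

The next lemma approximates any model in $\mathcal M(\rho)$ while respecting the budget on every path.

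**Lemma 5.** *Let $\rho>0$ and $Q\in\mathcal M(\rho)$. On a probability space carrying $Q$ there are simple models converging in probability to $(b,V)$. Their costs satisfy $C^{(k)}\le z_k$ and $C^{(k)}\le C+\delta_k$, for constants $z_k<\rho$ and $\delta_k\to0$.*

**Proof.** Because $C\le\rho$, the clock is strictly increasing and $V(1)\le\bar v$ for a constant $\bar v$. Extend $V$ to irrational arguments by right limits.

*Step 1: an absolutely continuous clock.* For each outcome, let $\mu$ be the image of Lebesgue measure on $[0,1]$ under $V$. For a probability measure with density $f$, write $\operatorname{Ent}=\int f\log f$, and set $\operatorname{Ent}=\infty$ if there is no density.

Let $\mu_\pi$ be the image measure for the linear interpolation of $V$ on $\pi$. Then $2C_\pi=V(1)-1+\operatorname{Ent}(\mu_\pi)$. As the mesh decreases, $\mu_\pi$ converges weakly to $\mu$. Lower semicontinuity of relative entropy gives
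$$V(1)-1+\operatorname{Ent}(\mu)\le2C. \tag{19}$$

Fix a partition $\pi=\{t_k\}$ and $\epsilon\in(0,1)$. Let $\nu$ have density $\Delta t_k/\bar v$ on $(V(t_{k-1}),V(t_k))$, together with an atom at $V(t_k)$ that brings the mass of $(V(t_{k-1}),V(t_k)]$ to $\Delta t_k$. Let $\tilde\mu$ be the convolution of $(1-\epsilon)\mu+\epsilon\nu$ with the uniform distribution on $[0,\epsilon]$.

The distribution functions of $\mu$ and $\nu$ are adapted to $(\mathcal F_v)$. So is that of $\tilde\mu$, because the convolution moves mass only forward. The density $f$ of $\tilde\mu$ is positive on $(0,V(1)+\epsilon)$ and vanishes outside the closure of this interval. The inverse distribution function $\tilde V$ is therefore an absolutely continuous clock, with derivative $a(t)=1/f(\tilde V(t))$ and $\tilde V(1)=V(1)+\epsilon$. Both $\mu$ and $\nu$ give mass $t_k$ to $[0,V(t_k)]$, so
$$V(t_k)\le\tilde V(t_k)\le V(t_k)+\epsilon. \tag{20}$$

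The functional $\operatorname{Ent}$ is convex and translation invariant, and $\operatorname{Ent}(\mu)\ge-\log\bar v$. Hence
$$\operatorname{Ent}(\tilde\mu)\le(1-\epsilon)\operatorname{Ent}(\mu)+\epsilon\log(1/\epsilon)\le\operatorname{Ent}(\mu)+\epsilon\log(\bar v/\epsilon).$$
A change of variables and (19) now give, on every path,
$$\int_0^1I(a)\,dt=\tfrac12\big(\tilde V(1)-1+\operatorname{Ent}(\tilde\mu)\big)\le C+\tfrac\epsilon2\big(1+\log(\bar v/\epsilon)\big). \tag{21}$$

*Step 2: a step process.* The continuous martingale $B(\tilde V(t))$ has quadratic variation $\int_0^ta\,ds$ with $a>0$. It therefore equals $\int_0^t\sqrt a\,dW$ for a Brownian motion $W$ in the time-changed filtration.

For $q\in(0,1)$ and $L>1$, put $a'=q+(1-q)(a\wedge L)$. Then $I(a')\le(1-q)I(a)$. Divide $[0,1]$ into $N$ equal cells. Let $a''$ equal one on the first cell, and on each later cell let it equal the average of $a'$ over the preceding cell. This process is adapted and, together with $W$, defines a simple model. By Jensen's inequality its cost is at most $(1-q)\int I(a)\,dt$.

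Given $q$, choose $\epsilon\le q$ so small that the excess in (21) is at most $q\rho$. The cost of the simple model is then at most
$$(1-q)(C+q\rho)\le(1-q^2)\rho .$$
Next choose $L$ and then $N$ so large that $\mathsf E\int|a''-a|\,dt\le q(\bar v+3)$. Since $(\sqrt{a''}-\sqrt a)^2\le|a''-a|$, Doob's inequality shows that the two stochastic integrals are uniformly close in probability as $q\to0$. The same is true of the two clocks.

Finally, let $q\to0$ while $\pi$ increases to the set of all rationals in $[0,1]$. By (20) and the uniform continuity of $B$ on bounded intervals, the simple models converge in probability to $(b,V)$. □

We use two facts about $\hat S$ below. First, by the homeomorphism in Lemma 1, its law has full support among positive continuous paths with its starting value. Second, for bounded stopping times $\tau\le\tau'$,
$$\mathsf E(K-\hat S(\tau))^+\le\mathsf E(K-\hat S(\tau'))^+. \tag{22}$$
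The inequality is strict if, for some $\delta>0$, we have $\tau'\ge\tau+\delta$ on an $\mathcal F_\tau$-measurable event of positive probability. This follows from the conditional Jensen inequality, since $\hat S(\tau+\delta)$ falls on each side of $K$ with positive conditional probability. Price bounds of this kind, based on total variance, are those of Mykland (2000).

**Lemma 6.** *If $\rho^*(c)<z<\infty$, then $c$ is an interior point of the set of put price vectors of models in $\mathcal M(z)$.*

**Proof.** Take a model with prices $c$ and $C\le z'<z$. The set of price vectors is convex. It therefore suffices to show that any nonzero portfolio of the puts has a strictly larger price under some model in $\mathcal M(z)$.

Let $T$ be the last maturity at which the portfolio has a nonzero holding. We modify the clock up to $T$ and give it slope one after $T$, which adds no cost.

Suppose first that some put of maturity $T$ and strike $K$ is held in a positive amount. Choose a small open interval around $K$ whose closure contains no other strike. The cost bound confines $V(T)$ to a fixed compact subset of $(0,\infty)$. By the support property, $S(T)$ lies in the interval with positive probability.

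On this event, delay $V(T)$ until $\hat S$ leaves the interval or an additional time $\epsilon$ has elapsed. Within the interval, the payoff at $T$ is an affine function plus a positive multiple of $(K-s)^+$. The stopped price can end on either side of $K$, so the value of the portfolio strictly increases. Since $I'\le1/2$, the cost increases by at most $\epsilon/2$, and it stays below $z$ for small $\epsilon$.

Otherwise, all holdings at maturity $T$ are nonpositive and at least one is negative. Let $T'$ be the preceding maturity, or zero if there is none. For a small rational $q>0$, replace the clock on $[T',T]$ by
$$\tilde V(t)=V\big(T'+(1-q)(t-T')\big).$$
Since $I((1-q)x)\le I(x)-\frac12\log(1-q)$, the new cost is at most $(z'-\frac12\log(1-q))/(1-q)$. This is less than $z$ for small $q$. The cost bound and $I(0+)=\infty$ imply that $V(T)-\tilde V(T)$ exceeds a positive constant. By the strict form of (22), every put of maturity $T$ becomes cheaper. Earlier prices are unchanged, so the value of the portfolio strictly increases. □

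**Proof of Theorem 3.** Under a model in $\mathcal M(\rho)$ we have $T_kI(V(T_k)/T_k)\le\rho$. Thus $V(T_k)/T_k$ lies in the interval $\{x:T_kI(x)\le\rho\}$. By (22) and the strict monotonicity of the Black-Scholes price, so does $\sigma_k^2/\sigma^2$. This proves (9).

(i) The model $Q_a$ matches the quote and has cost $I(a)$, so $\rho^*(c)=I(a)$. Now consider any model that matches the quote and has $C\le I(a)$.

If $a>1$, then $V(1)\le a$, and the strict form of (22) forces $V(1)=a$. Strict convexity of $I$, applied to the partitions $\{0,t,1\}$, gives $V(t)=at$.

If $a<1$, then $V(1)\ge a$. Fix a rational $t\in(0,1)$ and $\gamma>0$. The pairs $(V(t),V(1))$ allowed by $C_{\{0,t,1\}}\le I(a)$ form a compact set, whose only point with $V(1)=a$ is $(at,a)$. Hence there is $\delta>0$ such that $V(1)\ge a+\delta$ on the event
$$\{|V(t)\wedge a-at|\ge\gamma\}.$$
This event belongs to $\mathcal F_a$. By the strict form of (22) with $\tau=a$, it has probability zero. Therefore $V(t)=at$ for all rational $t<1$. Letting $t\uparrow1$ in $C_{\{0,t,1\}}\le I(a)$ gives $I(a)+(V(1)-a)/2\le I(a)$, so $V(1)=a$.

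(ii) Run the clock at rate $a$ until time $1/2$ and at rate $a+\epsilon\chi+\epsilon'$ afterward, where $\chi$ is a bounded function of $S(1/2)$. Let $\mathcal V$ be the derivative of the conditional put price at time $1/2$ with respect to the second rate, evaluated at $a$. By the Black-Scholes formula, $\mathcal V$ is positive, bounded, and not constant. Choose
$$\chi=\pm\Big(1-\mathcal V\,\frac{\mathsf E[\mathcal V]}{\mathsf E[\mathcal V^2]}\Big).$$
Then $\mathsf E[\chi\mathcal V]=0$ and $\mathsf E[\chi]\neq0$. Since $I'(a)\ne0$, we can take the sign for which $I'(a)\mathsf E[\chi]<0$.

By the implicit function theorem, the quote is matched for small $\epsilon$ with some $\epsilon'=O(\epsilon^2)$. The cost is $\frac12I(a)+\frac12I(a+\epsilon\chi+\epsilon')$, which is uniformly below $\rho$ for small $\epsilon$. Moreover, for small $\epsilon>0$,
$$\mathsf E[C^\alpha]=I(a)^\alpha+\tfrac12\epsilon\,\alpha I(a)^{\alpha-1}I'(a)\,\mathsf E[\chi]+O(\epsilon^2)<I(a)^\alpha .$$

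Finally, suppose that a model in $\mathcal M(\rho,c)$ has a flat implied volatility curve at maturity one. Put prices determine the law of $S(1)$, so that law is the same as under $Q_a$. Optional sampling gives $\mathsf E[V(1)]=-2\,\mathsf E[\log S(1)]/\sigma^2=a$. For $\alpha\ge1$, Jensen's inequality then yields
$$\mathsf E[C^\alpha]\ge\big(\mathsf E[I(V(1))]\big)^\alpha\ge I(a)^\alpha ,$$
so the model does not solve (10). □
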